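\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}

\title{Minimax allocation of sample size under the exact randomization covariance of $2^K$ factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision of a factorial experiment depends on how its units are divided among the treatments. Ravichandran, Pashley, Libgober and Dasgupta found A-, D- and E-optimal allocations for an upper bound on the randomization covariance matrix. With blocks, their D- and E-optimality results also need homoscedasticity. We remove both restrictions. For any number of blocks and arbitrary variances, we determine the unique A-, D- and E-minimax allocations for the exact covariance matrix, the worst case being over the unidentifiable correlations between potential outcomes. The D-minimax allocation solves a matrix scaling equation, and the E-minimax allocation solves a piecewise linear eigenvalue equation. Without blocks, allocation proportional to variances is E-minimax if and only if no variance exceeds the sum of the others. Otherwise it can lose an arbitrarily large factor, and we give its replacement in closed form. We also show that no other non-adaptive assignment mechanism and no other estimator improves on the minimax values. Randomly rounded group sizes attain these values up to a relative error of order $n_0^{-2}$, where $n_0$ is the smallest group size.
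\end{abstract}

\section{Introduction}\label{sec:intro}

A $2^K$ factorial experiment divides $N$ units among $J=2^K$ treatment combinations in order to estimate main effects and interactions. In randomization-based inference the potential outcomes are fixed, and only the assignment is random \cite{DPR,Lu}. The covariance matrix of the usual estimator is then a difference of two terms. The first involves only the variances $S_j^2$ of the potential outcomes under each treatment. The second also involves the correlations between outcomes of the same unit under different treatments, which the data cannot identify.

Ravichandran, Pashley, Libgober and Dasgupta \cite{RPLD} choose the group sizes by optimizing the first term, which we call the \emph{surrogate}. Their Theorem~1 shows that, under complete randomization, the A-, D- and E-optimal group sizes are proportional to $S_j$, $1$ and $S_j^2$ respectively. The first of these is Neyman allocation \cite{Neyman,BPV}. Their Theorem~2 treats blocks. It settles A-optimality in general, D-optimality when the variances are constant within blocks or across blocks, and E-optimality when they are constant within blocks. They name the omitted second term as a limitation of their approach.

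The omitted term does not depend on the group sizes, but it can still change the best design. Consider a $2^2$ experiment with $90$ units and variances $(12,1,1,1)$. Table~\ref{tab:intro} compares two allocations by the largest eigenvalue of the exact covariance matrix of the treatment means. The allocation that is E-optimal for the surrogate is the worse of the two for \emph{every} population with these variances.

\begin{table}[ht]
\centering
\caption{Two allocations for variances $(12,1,1,1)$}\label{tab:intro}
\begin{tabular}{|l|c|c|}\hline
Allocation & Group sizes & $N\times$ largest eigenvalue\\ \hline
Proportional to variances & $(72,6,6,6)$ & always at least $14$\\
Theorem~\ref{thm:crd}(c) & $(60,10,10,10)$ & always at most $12$\\ \hline
\end{tabular}
\end{table}

This paper uses the same inputs as \cite{RPLD}, namely the variances, and minimizes the worst case of the exact criterion over all populations with those variances. We solve this problem for the A-, D- and E-criteria, for any number of blocks and without homoscedasticity. Along the way we solve the surrogate problem with blocks in full. We then show that the solutions remain optimal when the assignment mechanism and the estimator may also be chosen freely.

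Three lines of earlier work are related. The first is optimal allocation for independent heteroscedastic responses \cite{WZ,FN,Rosa,BFZ}, where the second covariance term is absent. The minimax designs of \cite{FN} guard against unknown variances, not unknown correlations. In survey sampling, Niemiro and Weso{\l}owski \cite{NW} and Weso{\l}owski and Wieczorkowski \cite{WW} obtain equal-precision allocations from a Perron eigenvector under one or two sample size constraints. Our E-optimal allocation for the surrogate is the analogue with one constraint per block. The second line sharpens Neyman's variance bound for a given design \cite{AGL,Lu2,HMS}, whereas we optimize the design.

The third line concerns minimax properties of randomization \cite{Wu,Li,Kallus,Bai}. Bickel and Lehmann \cite{BL} proved that the mean of a simple random sample is minimax among all estimators when the population variance is bounded, and indicated generalizations. Our lower bound in Section~\ref{sec:all} adapts their invariance idea. Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} and Hull \cite{Hull} recently found jointly minimax designs and estimators for two treatments with bounded outcomes. On that parameter space the answer is different: Bernoulli randomization with a shrinkage estimator.

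Section~\ref{sec:notation} sets up the problem. Sections~\ref{sec:crd} and~\ref{sec:rbd} treat completely randomized designs (CRDs) and randomized block designs (RBDs). Section~\ref{sec:all} covers integer group sizes and arbitrary designs and estimators. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} a discussion. Proofs are in Appendix~\ref{app}.

\section{Factorial experiments and their randomization covariance}\label{sec:notation}

Let $K\ge2$. The $N$ units lie in $H\ge1$ blocks of sizes $M_h\ge J+1$, and $w_h=M_h/N$. Unit $i$ has real potential outcomes $Y_i(1),\dots,Y_i(J)$, and $\overline Y$ is the vector of their population means. As in \cite{DPR,RPLD}, the estimand is
\[
\tau=2^{-(K-1)}L^\T\overline Y .
\]
Here the columns of $L$ are the all-ones vector $\one$ and the $J-1$ factorial contrasts with entries $\pm1$, so that $L^\T L=JI$.

In block $h$, let $S_{h,j}^2>0$ be the variance of the potential outcomes under treatment $j$, with divisor $M_h-1$. Let $\Sigma_h$ and $R_h$ be the covariance and correlation matrices of the $J$ potential outcomes, and put $R=(R_1,\dots,R_H)$. The variances are given, and $\mathcal Y$ denotes the set of all populations that have them. Every tuple $R$ of correlation matrices occurs in $\mathcal Y$. Indeed, block $h$ can be given the outcome matrix $\sqrt{M_h-1}\,U\Sigma_h^{1/2}$, where $U$ has $J$ orthonormal columns orthogonal to $\one$.

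An RBD assigns $M_{h,j}=M_hp_{h,j}$ units of block $h$ to treatment $j$ completely at random, independently across blocks. The vector $\overline y_h$ of observed group means is unbiased for the vector of block means, and \cite{Lu,LD}
\[
\Cov(\overline y_h)=\diag\bigl(S_{h,j}^2/M_{h,j}\bigr)_j-\Sigma_h/M_h .
\]
Put $\overline y=\sum_hw_h\overline y_h$ and $\widehat\tau=2^{-(K-1)}L^\T\overline y$. With
\[
a_{h,j}=\sqrt{w_h}\,S_{h,j},\qquad D_h=\diag(a_{h,j})_j,\qquad P_h=\diag(p_{h,j})_j,
\]
we obtain
\begin{equation}\label{eq:W}
N\Cov(\overline y)=W(p,R):=\sum_{h=1}^H D_h\bigl(P_h^{-1}-R_h\bigr)D_h .
\end{equation}
The matrix $\Cov(\widehat\tau)$ is orthogonally similar to $4W(p,R)/(JN)$, so we work with $W$. The surrogate of \cite{RPLD} drops the terms in $R_h$:
\[
\widetilde W(p)=\diag\bigl(b_j(p)\bigr)_j,\qquad b_j(p)=\sum_h a_{h,j}^2/p_{h,j}.
\]

An \emph{allocation} is an array $p$ of positive numbers with $\sum_jp_{h,j}=1$ for each $h$. Integrality is postponed to Section~\ref{sec:all}. For every allocation, $W(p,R)$ is positive semidefinite, because $z^\T R_hz\le(\sum_j|z_j|)^2\le\sum_jz_j^2/p_{h,j}$. We write $\preceq$ for the positive semidefinite order.

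We use Kiefer's criteria \cite{Kiefer}: $\psi_q(W)=(J^{-1}\tr W^q)^{1/q}$ for $0<q<\infty$, with $\psi_0(W)=(\det W)^{1/J}$ and $\psi_\infty(W)=\lambda_{\max}(W)$. The values $q=1,0,\infty$ give the A-, D- and E-criteria. An allocation is \emph{$\psi_q$-minimax} if it minimizes
\[
\Psi_q(p)=\max_R\ \psi_q\bigl(W(p,R)\bigr).
\]

\section{Minimax designs for completely randomized experiments}\label{sec:crd}

In this section $H=1$ and we drop the block index.

\begin{theorem}\label{thm:crd}
Number the treatments so that $S_1$ is the largest standard deviation, and put $S_-=(\sum_{j\ge2}S_j^2)^{1/2}$. The minimax allocations for the exact covariance matrix are unique and are as follows.
\begin{itemize}
\item[(a)] The A-minimax allocation is $p_j=S_j/\sum_kS_k$.
\item[(b)] The D-minimax allocation is $p_j=1/J$, with $\Psi_0=(J-1)\prod_jS_j^{2/J}$.
\item[(c)] If $S_1\le S_-$, the E-minimax allocation is $p_j=S_j^2/\sum_kS_k^2$, with $\Psi_\infty=S_1^2+S_-^2$. If $S_1>S_-$, it is
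\begin{equation}\label{eq:newE}
p_1=\frac{S_1}{S_1+S_-},\qquad p_j=\frac{S_j^2}{S_-(S_1+S_-)}\quad(j\ge2),
\end{equation}
with $\Psi_\infty=2S_1S_-$.
\end{itemize}
\end{theorem}

Thus the A- and D-optimal allocations of \cite[Theorem~1]{RPLD} stay optimal for the exact covariance. The E-optimal one does so precisely when it gives no treatment more than half of the units. Beyond that threshold, \eqref{eq:newE} makes a Neyman allocation between treatment~1 and the remaining treatments taken together. It then divides the second share in proportion to the variances.

The gain is not confined to the worst case.

\begin{corollary}\label{cor:dom}
Suppose $S_1>S_-+\min_jS_j$. Let $p^*$ be given by \eqref{eq:newE} and let $\widetilde p_j\propto S_j^2$. For every correlation matrix $R$, the ratio
$\lambda_{\max}(W(\widetilde p,R))/\lambda_{\max}(W(p^*,R))$
is greater than $1$ and is at least $S_1/(2S_-)$.
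\end{corollary}

\section{Optimal and minimax allocation for experiments with blocks}\label{sec:rbd}

Define the $J\times J$ matrix $G$ by
\[
G_{jk}=\sum_ha_{h,j}a_{h,k}=\sum_hw_hS_{h,j}S_{h,k},
\]
and let $G^\circ$ be $G$ with its diagonal replaced by zeros. For a positive vector $x\in\mathbb R^J$, define the weighted Neyman allocation
\begin{equation}\label{eq:px}
p_{h,j}(x)=\frac{S_{h,j}\,x_j}{\sum_kS_{h,k}\,x_k}.
\end{equation}
The weights $x_j$ are the same in every block, and $p(x)$ determines $x$ up to scale. For $0\le q<\infty$, put $\alpha_q=(q-1)/(q+1)$.

\subsection{Optimal designs for the surrogate}

We first remove the homoscedasticity conditions from \cite[Theorem~2]{RPLD}.

\begin{theorem}\label{thm:sur}
Let the variances $S_{h,j}^2>0$ be arbitrary.
\begin{itemize}
\item[(a)] If an allocation $p$ is not of the form \eqref{eq:px}, there is a positive $x$ such that
\[
W(p,R)-W(p(x),R)=\widetilde W(p)-\widetilde W(p(x))
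\]
is positive definite for every $R$.
\item[(b)] For $0\le q<\infty$, the equations $x_j=(Gx)_j^{\alpha_q}$, $j=1,\dots,J$, have a unique positive solution, and $p(x)$ is the unique minimizer of $\psi_q(\widetilde W(p))$. In particular, the D-optimal weights solve $x_j(Gx)_j=1$.
\item[(c)] The unique minimizer of $\lambda_{\max}(\widetilde W(p))$ is $p(x)$, where $x$ is the Perron eigenvector of $G$. The minimum is $\lambda_{\max}(G)$.
\end{itemize}
\end{theorem}

Part (a) reduces the $H(J-1)$ free proportions to $J-1$. It does so for any monotone criterion and any subset of the factorial effects.

\subsection{Minimax designs for the exact covariance}

For $u\in[0,\infty)^J$, put
\[
s(u)=\sum_ju_j,\qquad \delta(u)=\max\Bigl\{0,\ 2\max_ju_j-s(u)\Bigr\}.
\]
So $\delta(u)$ is the amount by which the largest entry exceeds the sum of the others. Let $c_j(u)$ be the point of the interval $[\,2\max_{k\ne j}u_k,\ 2\sum_{k\ne j}u_k\,]$ nearest to $s(u)$. Equivalently,
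\begin{equation}\label{eq:c}
c_j(u)=\begin{cases}s(u)-\delta(u)&\text{if }u_j>s(u)/2,\\ s(u)+\delta(u)&\text{otherwise.}\end{cases}
\end{equation}
Define a continuous, piecewise linear map $\Gamma$ on $[0,\infty)^J$ by
\[
\Gamma_j(x)=\sum_ha_{h,j}\,c_j(D_hx).
\]
If $c_j$ were replaced by $s$, this would be the linear map $x\mapsto Gx$. The following is the main result.

\begin{theorem}\label{thm:main}
Let the variances $S_{h,j}^2>0$ be arbitrary.
\begin{itemize}
\item[(a)] For $0\le q\le1$, the equations $x_j=(G^\circ x)_j^{\alpha_q}$ have a unique positive solution, and $p(x)$ is the unique $\psi_q$-minimax allocation. In particular, the A-minimax allocation is $p(\one)$. The D-minimax weights solve
\[
x_j(G^\circ x)_j=1\qquad(j=1,\dots,J),
\]
and the minimax value is $\Psi_0=\prod_jx_j^{-2/J}$.
\item[(b)] The equation $\Gamma(x)=\lambda x$ has a positive solution $x$, unique up to scale, and $p(x)$ is the unique E-minimax allocation. The minimax value is
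\begin{equation}\label{eq:lambda}
\lambda=\max_{z\ge0,\ \|z\|_2=1}f(z),\qquad f(z)=z^\T Gz-\sum_h\delta(D_hz)^2 .
\end{equation}
\item[(c)] We have $\lambda\le\lambda_{\max}(G)$. Equality holds if and only if the allocation of Theorem~\ref{thm:sur}(c) has $p_{h,j}\le1/2$ for all $h$ and $j$. In that case it is the E-minimax allocation.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $S_{h,j}=\beta_hS_j$, which includes both homoscedasticity conditions of \cite{RPLD}. Then $G$, $G^\circ$ and $\Gamma$ are $\sum_hw_h\beta_h^2$ times their one-block versions. The allocations of Theorem~\ref{thm:crd}, used in each block, are therefore minimax.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true when the $S_{h,j}^2$ are only upper bounds on the variances. Enlarging $\mathcal Y$ preserves the lower bounds. For a fixed allocation, the upper bounds \eqref{eq:diag} and \eqref{eq:upper} in the proof increase with each variance.
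\end{remark}

\subsection{Computation of the weights}\label{ss:comp}

The proofs show that each problem can be solved in $J$ variables, whatever the number of blocks. Let $B$ denote $G$ or $G^\circ$. For $0<q<\infty$, the iteration $x_j\leftarrow(Bx)_j^{\alpha_q}$ converges geometrically. For $q=0$, the weights minimize $\frac12x^\T Bx-\sum_j\log x_j$, which is convex in $\log x$. In \eqref{eq:lambda}, $f$ is a concave function of $(z_1^2,\dots,z_J^2)$. Moreover, any positive $z$ gives the certificate
\begin{equation}\label{eq:cert}
f(z)/\|z\|_2^2\ \le\ \lambda\ \le\ \Psi_\infty(p(z))\ \le\ \max_j\Gamma_j(z)/z_j .
\end{equation}

\section{Integer allocation and optimality among all designs and estimators}\label{sec:all}

Let the estimand be $\theta=F\overline Y$, where the matrix $F$ has no zero column. This covers $\tau$ and every nonempty subset of its entries. A \emph{strategy} consists of two parts:
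\begin{itemize}
\item a distribution of the assignment on $\{1,\dots,J\}^N$, chosen before any outcome is seen;
\item a measurable estimator $\widehat\theta$ based on the assignment and the observed outcomes.
\end{itemize}
Both may use the blocks and the given variances. The estimator may be biased or nonlinear. Write $\MSE(Y)=E(\widehat\theta-\theta)(\widehat\theta-\theta)^\T$ for a population $Y$, and call the strategy \emph{bounded} if $\sup_{Y\in\mathcal Y}\tr\MSE(Y)<\infty$.

Let $\psi$ be continuous on positive semidefinite matrices and nondecreasing for $\preceq$. The \emph{risk} of a bounded strategy is
\[
\rho_\psi=\sup_\pi\ \psi\Bigl(\int\MSE(Y)\,d\pi(Y)\Bigr),
\]
where $\pi$ ranges over probability distributions on $\mathcal Y$. For convex $\psi$, including the A- and E-criteria, Jensen's inequality shows that this is simply $\sup_Y\psi(\MSE(Y))$. For the D-criterion the averaging is needed to avoid a degeneracy, since a deterministic assignment has $\det\MSE(Y)=0$ for every $Y$. For an RBD with the usual estimator, averaging changes nothing under any criterion, because \eqref{eq:W} is affine in $R$ and the set of all $R$ is convex and compact.

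Let $\mathcal M$ be the set of real arrays $m$ with $m_{h,j}\ge1$ and $\sum_jm_{h,j}=M_h$. The \emph{rounded design} for $m\in\mathcal M$ uses Madow's systematic rounding \cite{Madow}. It draws $U_h$ uniformly from $[0,1)$, sets
\[
M_{h,j}=\Bigl\lfloor U_h+\sum_{k\le j}m_{h,k}\Bigr\rfloor-\Bigl\lfloor U_h+\sum_{k<j}m_{h,k}\Bigr\rfloor ,
\]
and runs the RBD with these group sizes. Let $\ell$ be the piecewise linear function on $[1,\infty)$ that interpolates $1/n$ at the integers, and put
\[
W^\ell(m,R)=\sum_hD_h\Bigl(\diag\bigl(M_h\,\ell(m_{h,j})\bigr)_j-R_h\Bigr)D_h .
\]

\begin{theorem}\label{thm:all}
\leavevmode
\begin{itemize}
\item[(a)] The smallest risk of any bounded strategy is exactly
\begin{equation}\label{eq:value}
\min_{m\in\mathcal M}\ \max_R\ \psi\bigl(FW^\ell(m,R)F^\T/N\bigr).
\end{equation}
It is attained by the rounded design for a minimizing $m$, with the estimator $F\overline y$.
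\item[(b)] Let $\theta=\tau$ and $\psi=\psi_q$, with $0\le q\le1$ or $q=\infty$. Let $p^*$ be the allocation of Theorem~\ref{thm:main}, and put $\rho^*=4\Psi_q(p^*)/(JN)$. Every bounded strategy has risk at least $\rho^*$. If $n_0=\min_{h,j}\lfloor M_hp^*_{h,j}\rfloor\ge1$, the rounded design for $m_{h,j}=M_hp^*_{h,j}$, with the estimator $\widehat\tau$, has risk at most
\[
\Bigl(1+\frac1{2n_0(n_0+1)}\Bigr)\rho^* .
\]
Its risk equals $\rho^*$ when all the $m_{h,j}$ are integers.
\end{itemize}
\end{theorem}

For convex $\psi$, the objective in \eqref{eq:value} is convex in $m$, because $\ell$ is convex. The finite-sample problem then needs no integer programming.

\begin{remark}
Random rounding can beat every fixed integer allocation, including those produced by the greedy algorithms of \cite{RPLD}. Take $H=1$, all $S_j=1$ and $N=Jn+1$, so that $\lambda=J$. In any fixed allocation the two smallest group sizes satisfy $N_1+N_2\le2n$. Comparing these two groups under $R=\one\one^\T$ gives
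\[
\Psi_\infty\ge\frac N2\Bigl(\frac1{N_1}+\frac1{N_2}\Bigr)\ge\frac Nn=\lambda\Bigl(1+\frac1{Jn}\Bigr).
\]
The relative loss is thus of order $n^{-1}$, against at most $1/(2n(n+1))$ for the rounded design.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A setting previously solved by search}

The fifth setting in \cite[Table~2]{RPLD} has two blocks of $40$ units, with variances $(1,2,3,4)$ and $(4,3,2,1)$. Neither homoscedasticity condition holds. The Perron vector of $G$ is $(3,\sqrt2+\sqrt3,\sqrt2+\sqrt3,3)$, with eigenvalue $7+\sqrt6$. The optimal sizes in the first block are therefore
\[
\frac{40}{14+2\sqrt6}\,\bigl(3,\ 2+\sqrt6,\ 3+\sqrt6,\ 6\bigr)\approx(6.35,\ 9.42,\ 11.53,\ 12.70),
\]
and they are reversed in the second block. The two integer optima found there by exhaustive search, $(6,10,11,13)$ and $(6,9,12,13)$, are roundings of this vector. No proportion exceeds $1/2$, so the allocation is also E-minimax.

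\subsection{A treatment that is noisy in one block}

Take two equal blocks with standard deviations $(1,1,1,1)$ and $(7,1,1,1)$. Then $G_{11}=25$, while $G_{1j}=4$ and $G_{jk}=1$ for $j,k\ge2$. Direct substitution gives
\[
G^\circ(1,4,4,4)^\T=(48,12,12,12)^\T,\qquad G(6,1,1,1)^\T=27\,(6,1,1,1)^\T,
\]
and $\Gamma(5,3,3,3)=14\,(5,3,3,3)$. Table~\ref{tab:ex} shows the resulting designs. For every population, the E-minimax design has a largest eigenvalue at most $14/26$ times that of the surrogate optimum.

\begin{table}[ht]
\centering\small
\caption{Allocations and their exact performance}\label{tab:ex}
\begin{tabular}{|l|c|c|l|}\hline
Design & Block 1 & Block 2 & Exact criterion\\ \hline
Balanced & $(1,1,1,1)/4$ & $(1,1,1,1)/4$ & $\max_R\det W=2025$\\
D-minimax & $(1,4,4,4)/13$ & $(7,4,4,4)/19$ & $\max_R\det W=1296$\\ \hline
E-optimal for surrogate & $(6,1,1,1)/9$ & $(42,1,1,1)/45$ & $\lambda_{\max}(W)\ge26$ for all $R$\\
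E-minimax & $(5,3,3,3)/14$ & $(35,3,3,3)/44$ & $\lambda_{\max}(W)\le14$ for all $R$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The unidentifiable covariance term need not be discarded at the design stage. It has no effect on the A-optimal allocation. For the D-criterion it removes the diagonal of $G$. For the E-criterion it matters only when the surrogate optimum gives one treatment more than half of some block, and then its effect can be arbitrarily large.

Our explicit allocations concern the full vector $\tau$, including its first entry, as in \cite{RPLD}. For a subset of effects, or for the exact covariance with $1<q<\infty$, Theorems~\ref{thm:sur}(a) and~\ref{thm:all}(a) apply but do not give explicit weights. The lower bounds use real outcomes with unrestricted means. For binary outcomes our guarantees still hold, but they may be improvable. We have not treated cost constraints or designs that adapt to observed outcomes.

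\appendix
\section{Proofs of the results}\label{app}

We prove the block results first and then deduce Theorem~\ref{thm:crd}.

\subsection*{Proof of Theorem~\ref{thm:sur}}

\begin{lemma}\label{lem:cs}
For every allocation $p$ and every $z\ge0$,
\[
\sum_jb_j(p)z_j^2\ge z^\T Gz .
\]
For positive $z$, equality holds if and only if $p=p(z)$. Moreover, $b_j(p(z))=(Gz)_j/z_j$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_ja_{h,j}^2z_j^2/p_{h,j}\ge(\sum_ja_{h,j}z_j)^2$. For positive $z$, equality means that $p_{h,j}$ is proportional to $a_{h,j}z_j$. Now sum over $h$. The last claim follows by substituting \eqref{eq:px} into $b_j$.
\end{proof}

The next lemma serves both the surrogate and the exact problem. For $q=0$ its equation is symmetric Sinkhorn scaling \cite{Sinkhorn}. The inequality \eqref{eq:FK} is a symmetric case of one due to Friedland and Karlin \cite{FK}. We prove what we need directly.

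\begin{lemma}\label{lem:scale}
Let either $B=G$ and $v_j(p)=b_j(p)$, or $B=G^\circ$ and $v_j(p)=b_j(p)-G_{jj}$. For $0\le q<\infty$, the equations $x_j=(Bx)_j^{\alpha_q}$ have a unique positive solution, and $p(x)$ is the unique minimizer of $\psi_q(\diag v(p))$.
\end{lemma}

\begin{proof}
\emph{Existence.} Write $x_j=e^{\zeta_j}$. For $q>0$, the map $\zeta\mapsto(\alpha_q\log(Bx)_j)_j$ is Lipschitz in the maximum norm with constant $|\alpha_q|<1$, so it has a fixed point. For $q=0$, note that
\[
\tfrac12x^\T Bx-\sum_j\zeta_j\ \ge\ \sum_{j<k}\Bigl(B_{jk}e^{\zeta_j+\zeta_k}-\frac{\zeta_j+\zeta_k}{J-1}\Bigr).
\]
Each summand is bounded below and tends to infinity as $|\zeta_j+\zeta_k|\to\infty$. Since $J\ge3$, bounded pairwise sums force $\zeta$ to be bounded. The left side therefore has a minimizer, and there its partial derivatives $x_j(Bx)_j-1$ vanish.

\emph{Optimality.} In both cases $v_j(p)>0$, and Lemma~\ref{lem:cs} holds with $(v,B)$ in place of $(b,G)$. Let $x$ be any positive solution, and put $v_j^*=v_j(p(x))=(Bx)_j/x_j$. The equation for $x$ says that $x_j^2=(v_j^*)^{q-1}$, that is, $x_j(Bx)_j=(v_j^*)^q$.

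Given an allocation $p$, put $\kappa_j=v_j(p)/v_j^*$ and $z_j=x_j/\sqrt{\kappa_j}$. Lemma~\ref{lem:cs} and the inequality $e^t\ge1+t$ give
\[
x^\T Bx=\sum_jv_j(p)z_j^2\ \ge\ \sum_{j,k}\frac{B_{jk}x_jx_k}{\sqrt{\kappa_j\kappa_k}}\ \ge\ x^\T Bx-\sum_jx_j(Bx)_j\log\kappa_j .
\]
Hence
\begin{equation}\label{eq:FK}
\sum_j(v_j^*)^q\log\kappa_j\ge0 .
\end{equation}
For $q=0$ this says $\prod_jv_j(p)\ge\prod_jv_j^*$. For $q>0$ it gives
\[
\sum_jv_j(p)^q\ge\sum_j(v_j^*)^q(1+q\log\kappa_j)\ge\sum_j(v_j^*)^q .
\]

\emph{Uniqueness.} If $p$ is also optimal, then \eqref{eq:FK} is an equality, and so are the two inequalities leading to it. The second forces $\kappa_j\kappa_k=1$ for all $j\ne k$. As $J\ge3$, every $\kappa_j$ equals $1$, so $z=x$. The first then forces $p=p(x)$. Consequently any two positive solutions are proportional. Since $\alpha_q\ne1$, they are equal.
\end{proof}

\noindent\emph{Part (a).} The matrix $\widetilde W(p)^{-1}G$ has positive entries. By the Perron--Frobenius theorem there are a positive $x$ and $\gamma>0$ with $(Gx)_j=\gamma\,b_j(p)x_j$ for all $j$. Since $p\ne p(x)$, Lemma~\ref{lem:cs} gives
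\[
\gamma=\frac{x^\T Gx}{\sum_jb_j(p)x_j^2}<1\qquad\text{and}\qquad \widetilde W(p(x))=\gamma\,\widetilde W(p).
\]
The claim follows because $\widetilde W(p)-W(p,R)$ does not depend on $p$.

\medskip\noindent\emph{Part (b).} This is Lemma~\ref{lem:scale} with $B=G$.

\medskip\noindent\emph{Part (c).} Let $x$ be the unit Perron vector of $G$. By Lemma~\ref{lem:cs}, $b_j(p(x))=\lambda_{\max}(G)$ for every $j$. For $p\ne p(x)$, the same lemma gives $\max_jb_j(p)\ge\sum_jb_j(p)x_j^2>\lambda_{\max}(G)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

The key step for the E-criterion is part (i) of the next lemma, a diagonal bound that holds for all correlation matrices at once. Part (ii) rests on the known polygon condition for null vectors of correlation matrices \cite{DP}.

\begin{lemma}\label{lem:corr}
\leavevmode
\begin{itemize}
\item[(i)] Let $p\in\mathbb R^J$ be a positive probability vector and $P=\diag(p)$. Every correlation matrix $C$ satisfies
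$P^{-1}-C\preceq\diag\bigl(c_j(p)/p_j\bigr)_j$.
\item[(ii)] For every $u\ge0$ there is a correlation matrix $C$ with $u^\T Cu=\delta(u)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\delta(p)=0$, then every $c_j(p)$ equals $1$ and the claim is $C\succeq0$. Otherwise we may assume $p_1>1/2$, so that $\delta=\delta(p)=2p_1-1$. By \eqref{eq:c}, we must show that
\begin{equation}\label{eq:key}
\frac{z_1^2}{p_1}\le\frac{z^\T Cz}{\delta}+\sum_{j\ge2}\frac{z_j^2}{p_j}\qquad\text{for all }z\in\mathbb R^J .
\end{equation}
Write $C$ as the Gram matrix of unit vectors $g_j$, so that $z^\T Cz=\|\sum_jz_jg_j\|^2$. The triangle inequality gives
\[
|z_1|\le(z^\T Cz)^{1/2}+\sum_{j\ge2}|z_j| .
\]
Apply the Cauchy--Schwarz inequality to the right side with weights $\delta,p_2,\dots,p_J$. These weights sum to $p_1$, which yields \eqref{eq:key}.

(ii) If $\delta(u)>0$, take $C=\sigma\sigma^\T$, where $\sigma_j=1$ at the largest entry of $u$ and $\sigma_j=-1$ elsewhere. If $\delta(u)=0$, let $k$ be the first index with $u_1+\dots+u_k\ge s(u)/2$. The three numbers $\sum_{j<k}u_j$, $u_k$ and $\sum_{j>k}u_j$ are each at most half their total. They are therefore the side lengths of a possibly degenerate triangle. Traverse this triangle, and let $g_j$ be the unit direction of the side to which $u_j$ contributes (any unit vector for a side of length zero). Then $\sum_ju_jg_j=0$, and we take $C$ to be the Gram matrix of the $g_j$.
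\end{proof}

\noindent\emph{Part (a).} The diagonal entries of $W(p,R)$ are $v_j(p)=b_j(p)-G_{jj}$, whatever $R$ is. The diagonal of a symmetric matrix is the image of its eigenvalues under a doubly stochastic matrix. Concavity of $\log t$, and of $t^q$ for $0<q\le1$, therefore gives
\begin{equation}\label{eq:diag}
\psi_q(W(p,R))\le\psi_q(\diag v(p))\qquad(0\le q\le1).
\end{equation}
Equality holds when every $R_h=I$. Thus $\Psi_q(p)=\psi_q(\diag v(p))$, and Lemma~\ref{lem:scale} with $B=G^\circ$ applies. For $q=0$ we have $v_j(p(x))=x_j^{-2}$, which gives the stated value.

\medskip\noindent\emph{Part (b).} \emph{Existence of a positive eigenvector.} Since $c_j(u)\ge2\max_{k\ne j}u_k$, we have $\Gamma_j(x)>0$ whenever $x\ge0$ has a positive coordinate other than the $j$th. So $x\mapsto\Gamma(x)/\sum_j\Gamma_j(x)$ is a continuous map of the closed probability simplex into itself. By Brouwer's theorem it has a fixed point $x$, and then $\Gamma(x)=\lambda x$ with $\lambda>0$. If some $x_j$ were zero, then $\Gamma_j(x)>0=\lambda x_j$, a contradiction. So $x$ is positive.

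\emph{Upper bound.} Write $p_h=(p_{h,j})_j$. By Lemma~\ref{lem:corr}(i), for all $p$ and $R$,
\begin{equation}\label{eq:upper}
W(p,R)\preceq\diag\Bigl(\sum_ha_{h,j}^2\,c_j(p_h)/p_{h,j}\Bigr)_j .
\end{equation}
If $p=p(z)$ for a positive $z$, then $p_h$ is proportional to $D_hz$. Since $c_j$ is homogeneous of degree one, $c_j(p_h)/p_{h,j}=c_j(D_hz)/(a_{h,j}z_j)$. Hence
\begin{equation}\label{eq:upper2}
W(p(z),R)\preceq\diag\bigl(\Gamma_j(z)/z_j\bigr)_j .
\end{equation}
Taking $z=x$ shows that $\Psi_\infty(p(x))\le\lambda$.

\emph{Lower bound.} From \eqref{eq:c} we get $\sum_ju_jc_j(u)=s(u)^2-\delta(u)^2$. Summing this over $u=D_hz$ gives $z^\T\Gamma(z)=f(z)$. In particular, $f(x)=\lambda\|x\|_2^2$.

For $z\ge0$, Lemma~\ref{lem:corr}(ii) provides a tuple $R^z$ with $(D_hz)^\T R^z_h(D_hz)=\delta(D_hz)^2$ for every $h$. By Lemma~\ref{lem:cs}, every allocation $p$ satisfies
\begin{equation}\label{eq:lower}
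\Psi_\infty(p)\|z\|_2^2\ \ge\ z^\T W(p,R^z)z=\sum_jb_j(p)z_j^2-\sum_h\delta(D_hz)^2\ \ge\ f(z).
\end{equation}
For $z=x$ this gives $\Psi_\infty(p)\ge\lambda$, with strict inequality unless $p=p(x)$. So $p(x)$ is the unique E-minimax allocation, and the minimax value is $\lambda$. The argument applies to any positive eigenvector, so $x$ is unique up to scale. Taking $p=p(x)$ in \eqref{eq:lower} gives $f(z)\le\lambda\|z\|_2^2$ for all $z\ge0$, which proves \eqref{eq:lambda}.

The claims about $f$ in Section~\ref{ss:comp} also follow. The certificate \eqref{eq:cert} combines \eqref{eq:lambda} and \eqref{eq:upper2}. By \eqref{eq:lower} and \eqref{eq:upper2}, $f(z)\le\sum_jz_j^2\,\Gamma_j(z')/z'_j$ for all positive $z$ and $z'$, with equality at $z'=z$. Thus $f$ is a minimum of linear functions of $(z_j^2)_j$ on positive vectors, and concavity extends to the boundary by continuity.

\medskip\noindent\emph{Part (c).} Scale $x$ to unit length. Then $\lambda=f(x)\le x^\T Gx\le\lambda_{\max}(G)$. Equality forces $x$ to be the Perron vector of $G$ and $\delta(D_hx)=0$ for all $h$. The latter says that every $p_{h,j}(x)\le1/2$. Conversely, suppose the Perron vector $\widetilde x$ has every $p_{h,j}(\widetilde x)\le1/2$. Then $\Gamma(\widetilde x)=G\widetilde x=\lambda_{\max}(G)\widetilde x$, and part (b) applies. \qed

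\subsection*{Proofs of Theorem~\ref{thm:crd} and Corollary~\ref{cor:dom}}

Apply Theorem~\ref{thm:main} with $H=1$ and $a_j=S_j$. Part (a) is the case $x=\one$. For part (b), the vector $x_j=1/(S_j\sqrt{J-1})$ solves $x_j(G^\circ x)_j=1$, and $p(x)$ is balanced.

For part (c), the Perron vector of $G$ is $(S_1,\dots,S_J)$, with eigenvalue $S_1^2+S_-^2$. If $S_1\le S_-$, Theorem~\ref{thm:main}(c) gives the result. If $S_1>S_-$, take $x=(S_-,S_2,\dots,S_J)$. Then
\[
u=Dx=(S_1S_-,S_2^2,\dots,S_J^2),
\]
and the first entry exceeds the sum $S_-^2$ of the others. Hence $c_1(u)=2S_-^2$, and $c_j(u)=2S_1S_-$ for $j\ge2$. It follows that $\Gamma(x)=2S_1S_-\,x$, and $p(x)$ is \eqref{eq:newE}.

For the corollary, the $j$th diagonal entry of $W(\widetilde p,R)$ is $S_1^2+S_-^2-S_j^2$. Therefore
\[
\lambda_{\max}(W(\widetilde p,R))\ge S_1^2+S_-^2-\min_jS_j^2 .
\]
The right side is at least $S_1^2$. It also exceeds $2S_1S_-$, because $(S_1-S_-)^2>\min_jS_j^2$. Finally, $\lambda_{\max}(W(p^*,R))\le2S_1S_-$ by Theorem~\ref{thm:crd}(c). \qed

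\subsection*{Proof of Theorem~\ref{thm:all}}

Following the idea of \cite{BL}, we use priors that are invariant under rotations and nearly invariant under translations.

\begin{lemma}\label{lem:bayes}
For every bounded strategy there is an $m\in\mathcal M$ with the following property. For every $R$ and every $\epsilon\in(0,1)$, some distribution $\pi$ on $\mathcal Y$ satisfies
\[
\int\MSE(Y)\,d\pi(Y)\succeq(1-\epsilon)\,FW^\ell(m,R)F^\T/N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: no group is empty.} Suppose that an assignment of positive probability gives treatment $j$ to no unit of block $h$. Add a constant to $Y_i(j)$ for all units $i$ of that block. The population stays in $\mathcal Y$, and the data under this assignment do not change. However, $\theta$ moves by an arbitrary multiple of the $j$th column of $F$, which contradicts boundedness. So the group sizes $M_{h,j}$ are almost surely at least $1$, and $m_{h,j}=E(M_{h,j})$ defines a point of $\mathcal M$.

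\emph{Step 2: the prior.} Fix $M_h\times J$ matrices $Z_h$ with zero column sums, column variances $S_{h,j}^2$ and correlation matrices $R_h$. Let $\Lambda_0$ be the largest Euclidean norm of any of their columns, and let $\Lambda>\Lambda_0$. Draw independently $\mu_{h,j}$ uniformly from $[-\Lambda,\Lambda]$, and $O_h$ from the Haar distribution on the group of orthogonal $M_h\times M_h$ matrices that fix $\one$. Give block $h$ the outcome matrix
\[
\one\mu_h^\T+O_hZ_h .
\]
It has mean vector $\mu_h$ and the same covariance matrix as $Z_h$. This defines a distribution $\pi$ on $\mathcal Y$.

\emph{Step 3: a symmetry.} Fix an assignment $t$ of positive probability. Consider the entries of column $j$ of $O_hZ_h$ that belong to the units receiving $j$. Let $e_{h,j}$ be their mean, and let $r$ collect, over all $h$ and $j$, their deviations from that mean. The pair $(e,r)$ depends only on $O=(O_h)_h$, and $|e_{h,j}|\le\Lambda_0$. The observed outcomes are equivalent to $(\mu+e,r)$.

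Let $\Pi_h$ be the orthogonal projection onto the span of the $J$ group indicators in block $h$, and put
\[
Q_h=I-2\bigl(\Pi_h-\one\one^\T/M_h\bigr).
\]
This matrix is orthogonal and fixes $\one$. Applied to a vector with zero sum, it negates all group means and preserves all deviations from group means. Since $Q_hO_h$ has the same law as $O_h$, the pairs $(e,r)$ and $(-e,r)$ have the same law.

\emph{Step 4: the bound for one assignment.} Fix a vector $\xi$ of the same dimension as $\theta$. Put $\overline e=\sum_hw_he_h$ and $z=\mu+e$. Then
\[
\xi^\T(\widehat\theta-\theta)=g(z,r)+\xi^\T F\overline e,\qquad\text{where}\quad g(z,r)=\xi^\T\Bigl(\widehat\theta-F\sum_hw_hz_h\Bigr).
\]
Given $O$, the density of $z$ equals $(2\Lambda)^{-HJ}$ throughout the cube $\mathcal Z=[-\Lambda+\Lambda_0,\Lambda-\Lambda_0]^{HJ}$. For fixed $z$, Step~3 shows that $(g+\xi^\T F\overline e)^2$ and $(g-\xi^\T F\overline e)^2$ have the same expectation over $O$. Their average is at least $(\xi^\T F\overline e)^2$. Therefore, under assignment $t$,
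\begin{align*}
E_\pi\bigl(\xi^\T(\widehat\theta-\theta)\bigr)^2
&\ge(2\Lambda)^{-HJ}\int_{\mathcal Z}E_O\bigl(g(z,r)+\xi^\T F\overline e\bigr)^2dz\\
&\ge(1-\Lambda_0/\Lambda)^{HJ}\,E_O\bigl(\xi^\T F\overline e\bigr)^2 .
\end{align*}
Choose $\Lambda$ so large that the factor in front is at least $1-\epsilon$.

To evaluate the last expectation, multiply each $O_h$ on the left by an independent uniform permutation matrix. This does not change its law. Conditionally on the original $O$, the vector $\overline e$ is then the error of $\overline y$ in an RBD with the proportions $p^t$ of assignment $t$. By \eqref{eq:W}, $E_O(\overline e\,\overline e^\T)=W(p^t,R)/N$.

\emph{Step 5: averaging over assignments.} The assignment is independent of the population drawn from $\pi$, so
\[
\int\MSE\,d\pi\succeq(1-\epsilon)\,F\,E_t\bigl[W(p^t,R)\bigr]F^\T/N .
\]
The function $\ell$ is convex and equals $1/n$ at the integers. Hence $E(1/M_{h,j})=E\,\ell(M_{h,j})\ge\ell(m_{h,j})$, which gives $E_t[W(p^t,R)]\succeq W^\ell(m,R)$.
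\end{proof}

\noindent\emph{Part (a).} Apply $\psi$ to the inequality in Lemma~\ref{lem:bayes}, let $\epsilon\to0$, and maximize over $R$. This shows that every bounded strategy has risk at least \eqref{eq:value}. The minimum in \eqref{eq:value} exists by compactness and continuity.

In the rounded design, the sizes $M_{h,j}$ sum to $M_h$. Each takes only the values $\lfloor m_{h,j}\rfloor$ and $\lceil m_{h,j}\rceil$ and has mean $m_{h,j}$. Thus $E(1/M_{h,j})=\ell(m_{h,j})$. Conditioning on the sizes and using \eqref{eq:W}, we find that $F\overline y$ has $\MSE=FW^\ell(m,R)F^\T/N$. This is affine in $R$, so the risk is the inner maximum in \eqref{eq:value}.

\medskip\noindent\emph{Part (b).} Since $\ell(t)\ge1/t$, we have $W^\ell(m,R)\succeq W(p,R)$ for $p_{h,j}=m_{h,j}/M_h$, with equality when $m$ is integral. Part (a) and Theorem~\ref{thm:main} now give the lower bound and the integer case.

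For the upper bound, let $m_{h,j}=M_hp^*_{h,j}$ and $\epsilon=1/(2n_0(n_0+1))$. Write $m_{h,j}=n+\phi$ with $n\ge n_0$ an integer and $0\le\phi<1$. A direct calculation gives
\[
\eta_{h,j}:=m_{h,j}\,\ell(m_{h,j})-1=\frac{\phi(1-\phi)}{n(n+1)}\le\frac1{4n(n+1)} .
\]
We claim that $\eta_{h,j}\le\epsilon(1-p^*_{h,j})$. This is immediate if $p^*_{h,j}\le1/2$. Otherwise $n+1>M_h/2$, so $\eta_{h,j}\le1/(2n_0M_h)$. The claim then follows from $M_h(1-p^*_{h,j})\ge(J-1)n_0\ge n_0+1$.

Let $v_j=\sum_ha_{h,j}^2(1-p^*_{h,j})/p^*_{h,j}$ be the diagonal entries of $W(p^*,R)$. The claim gives
\[
W^\ell(m,R)-W(p^*,R)=\diag\Bigl(\sum_ha_{h,j}^2\,\eta_{h,j}/p^*_{h,j}\Bigr)_j\preceq\epsilon\diag(v).
\]
For $0\le q\le1$, the argument for \eqref{eq:diag} yields
\[
\psi_q(W^\ell(m,R))\le(1+\epsilon)\,\psi_q(\diag v)=(1+\epsilon)\Psi_q(p^*).
\]
For $q=\infty$, each $v_j$ is at most $\lambda_{\max}(W(p^*,R))$, so $\lambda_{\max}(W^\ell(m,R))\le(1+\epsilon)\Psi_\infty(p^*)$. Multiplying by $4/(JN)$ completes the proof. \qed

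\end{document}
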